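\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{cor}[theorem]{\bf Corollary}
\newtheorem{lem}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Trade-off Between Controllability and Robustness in Large Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much \emph{robustness} a large sparse network of diffusively coupled agents must give up to be \emph{strong structurally controllable}. We consider connected undirected networks with $N$ nodes and degrees at most a fixed $\Delta\ge3$ that are controllable from at most $k$ leaders for all positive coupling weights. If $N\to\infty$ and $k/\ln N\to\infty$, we show that the least Kirchhoff index of such a network is
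\[
(1+o(1))\,\frac{\Delta-1}{\Delta(\Delta-2)}\,N^2\left(1+\frac{\theta\ln^2N}{\pi^2k}\right),
\]
where $\theta=4$ for even $\Delta$ and $\theta=4\Delta^2/(\Delta^2-1)$ for odd $\Delta$. In the remaining range $k=O(\ln N)$, the least Kirchhoff index is $\Theta(kN^{2+1/k})$. Thus, $\Theta(\ln^2N)$ leaders are necessary and sufficient to come within any fixed factor $1+\epsilon$ of the most robust network with the same degree bound. In contrast, expanders, the usual choice for sparse robust design, need a number of leaders proportional to $N$. Our lower bounds do not assume that controllability can be certified by distances or by zero forcing. The asymptotically optimal networks consist of small expanders joined by links whose lengths follow an inverse-square law.
\end{abstract}

\begin{IEEEkeywords}
Strong structural controllability, Kirchhoff index, sparse networks, zero forcing.
\end{IEEEkeywords}

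\section{Introduction}
\IEEEPARstart{A}{} networked control system should be steerable through a few inputs, even if its coupling weights are unknown, and it should keep its agents close together in the presence of noise. Abbas, Shabbir, Yaz{\i}c{\i}o\u{g}lu and Akber \cite{abbas} showed that these two requirements conflict. They measured controllability by the number of leaders needed for strong structural controllability (SSC), and robustness by the Kirchhoff index $K_f$. For $N$ nodes and diameter $D>2$, they found that the most robust networks need at least $N-D-1$ leaders. They also built networks that need only $\lceil(N-1)/D\rceil$ leaders but are less robust, and asked whether a better Kirchhoff index is possible with this number of leaders. Behind that question is a more basic one: what is the best robustness that a given number of leaders allows?

The designs in \cite{abbas}, and in the work that followed, gain robustness by adding as many edges as controllability permits. An agent, however, can usually maintain only a few links. Moreover, larger degrees improve robustness whether or not controllability is required. To isolate the price of controllability itself, we fix a degree bound $\Delta\ge3$ in place of the diameter, and compare networks that obey the same bound. Here the two known extremes are far apart. A path needs one leader and has $K_f=\Theta(N^3)$. A random regular graph has $K_f=\Theta(N^2)$ \cite{noise}, but needs $\Theta(N)$ leaders (Corollary~\ref{cor:gap}).

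In this paper, we find the trade-off curve between these extremes for fixed $\Delta\ge3$ and large $N$. Our main contributions are as follows.
\begin{enumerate}
\item We show that a connected network that is controllable from $k$ leaders for all positive weights can be swept by a sequence of separators with at most $k$ nodes each (Section~\ref{sec:ssc}). This allows us to prove lower bounds for all SSC networks.
\item For $k/\ln N\to\infty$, we determine the least Kirchhoff index up to a factor $1+o(1)$ (Section~\ref{sec:many}). For even $\Delta$, requiring SSC with $k$ leaders multiplies the optimal Kirchhoff index asymptotically by
\[
1+\frac{4\ln^2N}{\pi^2k},
\]
whatever the degree. In particular, the conflict disappears exactly when $k/\ln^2N\to\infty$.
\item For $k=O(\ln N)$, we show that the least Kirchhoff index is $\Theta(kN^{2+1/k})$ (Section~\ref{sec:few}). This determines its order for every $k$.
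\end{enumerate}

\subsection{Related Work}
The Kirchhoff index measures both the steady state dispersion of noisy consensus \cite{young} and structural robustness \cite{ellens}. The standard sufficient conditions for SSC use zero forcing \cite{aim,monshizadeh} or distances to leaders \cite{distances}. For complete controllability, the distance condition implies the zero forcing condition \cite{comparison}. Conditions that exploit known signs of the couplings are studied in \cite{tsatsomeros,park}. A different trade-off, between control energy and fragility, is the subject of \cite{pasqualetti}.

The closest works are \cite{abbas}, the edge augmentation algorithms of \cite{augmentation}, and the zero forcing designs of Patel, Suresh and Abbas \cite{patel}. The designs in \cite{abbas,patel} have $kN-\binom{k+1}{2}$ edges, and some have nodes adjacent to all followers. They are shown to have maximal edge sets for the certificate used, but are not shown to minimize $K_f$. Under a fixed degree bound, the graphs of \cite{abbas} have diameter of order $N$ and $K_f=\Omega(N^3)$. Sparse robust networks without a controllability requirement are studied in \cite{noise,johnson}. The constant $(\Delta-1)/(\Delta(\Delta-2))$ in our formula is the familiar resistance to infinity in the $\Delta$-regular tree \cite{lyons}, and we claim no novelty for the unconstrained case $k=N$.

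Several ideas in our proofs come from elsewhere. The counting step in Proposition~\ref{prop:chain} is Seymour's argument on minimal non-two-colorable hypergraphs \cite{seymour}. The relation between zero forcing and path-width, and the hopping rule behind Lemma~\ref{lem:hop}, are due to Barioli \emph{et al.} \cite{barioli}. Lemma~\ref{lem:cut} uses extremal length \cite{duffin}. The trace norm argument in Lemma~\ref{lem:low} adapts the lower bounds for private counting in \cite{li,henzinger}; the quantity $\ln^2n/\pi^2$ appears in \cite{henzinger} for the same reason. Inverse-square links are the critical case of long-range percolation on a line \cite{berger}, and our hierarchical layouts resemble fat-trees \cite{leiserson} and skip lists \cite{pugh}.

Section~\ref{sec:prelim} introduces the measures and the problems. Section~\ref{sec:ssc} gives two graph-theoretic conditions for SSC. Sections~\ref{sec:many} and~\ref{sec:few} treat many and few leaders, respectively, and Section~\ref{sec:con} concludes.

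\section{Preliminaries, Measures and Problems}
\label{sec:prelim}
\subsection{Preliminaries}
A network is a connected simple undirected graph $\calG=(\calV,\calE)$ with $N\ge2$ nodes. The set of neighbors of $v$ is $\calN_v$. For $Z\subseteq\calV$, the \emph{boundary} $\partial Z$ consists of the nodes of $Z$ that have a neighbor outside $Z$. We write $\mathbf 1_Z$ for the indicator vector of $Z$, $\nu_Z=\mathbf 1_Z/|Z|$ for the uniform distribution on $Z$, and $\delta_v=\mathbf 1_{\{v\}}$. The Laplacian with positive edge weights $w$ is $\calL_w$. With unit weights it is $\calL$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$ and pseudoinverse $\calL^+$.

We also use auxiliary multigraphs whose nodes, called \emph{sites}, are consecutive integers. An edge between $x<y$ \emph{crosses cut $t$} if $x<t\le y$. The \emph{cutwidth} is the largest number of edges crossing one cut.

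Throughout, $\Delta\ge3$ is fixed, implicit constants may depend on $\Delta$, and
\begin{equation}
g=\frac{\Delta-1}{\Delta(\Delta-2)},\qquad
g_r=\sum_{j=1}^r\frac{1}{\Delta(\Delta-1)^{j-1}},\qquad
\theta=\frac{\Delta^2}{\lfloor\Delta^2/4\rfloor}.
\end{equation}
Note that $g_r$ increases to $g$ as $r\to\infty$.

\subsection{Controllability Measure}
Given leaders $\calV_L\subseteq\calV$, the dynamics are $\dot x=-\calL_wx+\mathcal Bu$, where the columns of $\mathcal B$ are the vectors $\delta_v$, $v\in\calV_L$. As in \cite{abbas}, $(\calG,\calV_L)$ is an \emph{SSC pair} if this system is controllable for every choice of positive weights. By the Popov--Belevitch--Hautus test, this means that no $\calL_w$ has an eigenvector that vanishes on $\calV_L$.

Suppose the nodes are colored black or white. A black node with exactly one white neighbor may \emph{force} that neighbor to become black. A set is a \emph{zero forcing set} if, starting with only this set black, forces can make every node black. An eigenvector that vanishes on the black nodes also vanishes on a forced node. Hence, a zero forcing set of leaders gives an SSC pair \cite{monshizadeh}.

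\subsection{Robustness Measure}
The Kirchhoff index is
\[
K_f(\calG)=N\sum_{i=2}^N\frac1{\lambda_i}=N\tr\calL^+.
\]
If the weights lie in $[w_{min},w_{max}]$ and each agent is driven by unit white noise, the worst-case steady state population variance is $K_f/(2N^2w_{min})$ \cite{abbas}. So a smaller $K_f$ means a more robust network.

We use the following standard facts, which also hold for multigraphs \cite{ellens,lyons}. The \emph{energy} of a flow is the sum of its squared edge values. For a vector $\mu$ with zero sum, $\calR(\mu)=\mu^T\calL^+\mu$ is the least energy of a flow with net outflow $\mu$, and $\sqrt{\calR}$ is a norm. The effective resistance is
\begin{equation}
\label{eq:dirichlet}
R(u,v)=\calR(\delta_u-\delta_v)=\max_{f\ \text{nonconstant}}\frac{(f(u)-f(v))^2}{f^T\calL f}.
\end{equation}
It is at most the distance between $u$ and $v$, and $K_f=\sum_{\{u,v\}}R(u,v)$. Adding edges does not increase $K_f$. Since $\calR$ is a quadratic form, for every probability vector $\nu$ and nonempty $B\subseteq\calV$,
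\begin{equation}
\label{eq:pyth}
\sum_{v\in B}\calR(\delta_v-\nu)=\sum_{v\in B}\calR(\delta_v-\nu_B)+|B|\,\calR(\nu_B-\nu).
\end{equation}
In particular,
\begin{equation}
\label{eq:trace}
\tr\calL^+=\sum_{v\in\calV}\calR(\delta_v-\nu_\calV)\le\sum_{v\in\calV}\calR(\delta_v-\nu).
\end{equation}

\subsection{Problems}
For $1\le k\le N$, let $K^*_\Delta(N,k)$ be the minimum of $K_f(\calG)$ over all SSC pairs $(\calG,\calV_L)$ with $N$ nodes, degrees at most $\Delta$, and $|\calV_L|\le k$. A path with a leader at one end is always feasible. The function $K^*_\Delta(N,k)$ is nonincreasing in $k$, and $K^*_\Delta(N,N)$ is the optimum without a controllability requirement. We study two problems.
\begin{enumerate}
\item How does $K^*_\Delta(N,k)$ depend on $N$ and $k$?
\item What is the least number $k_\epsilon(N)$ of leaders $k$ for which $K^*_\Delta(N,k)\le(1+\epsilon)K^*_\Delta(N,N)$?
\end{enumerate}

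\section{Graph-Theoretic Conditions for Strong Structural Controllability}
\label{sec:ssc}
In this section, we first derive a necessary condition for SSC, to be used in the lower bounds. We then describe a way of adding edges that produces SSC pairs, to be used in the constructions.

\subsection{A Necessary Condition Based on Separators}
Zero forcing is not necessary for SSC with positive weights. For instance, take every second node of a six-cycle as a leader. No force is possible. However, if an eigenvector vanishes on the leaders, then any two of the three followers have opposite signs or are both zero, which is impossible for a nonzero vector. We therefore begin with signs.

\begin{lem}
\label{lem:sign}
Let $\emptyset\ne Z\subsetneq\calV$. Suppose the nodes outside $Z$ can be given signs so that each node of $\partial Z$ has a positive and a negative neighbor. Then, for some positive weights, $\calL_w$ has an eigenvector that vanishes on $Z$.
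\end{lem}

\emph{Proof --} Let $y$ be zero on $Z$ and take distinct values with the given signs outside $Z$. Orient each edge not contained in $Z$ from the larger value of $y$ to the smaller. This orientation is acyclic. Call a node a \emph{source} if it has outgoing edges but no incoming edge, and a \emph{sink} in the opposite case. By assumption, no node of $Z$ is a source or a sink.

We define a flow $\phi$ by adding flows along directed paths. For each $v\notin Z$ that is neither a source nor a sink, send $y_v$ units from $v$ to a sink if $y_v>0$, and $|y_v|$ units from a source to $v$ if $y_v<0$. For each oriented edge, send $\max_v|y_v|$ units along a source-to-sink path containing it. Then $\phi$ is positive on every oriented edge.

Let $x_v$ be the net outflow at $v$. We have $x_v\ge y_v$ at sources, $x_v\le y_v$ at sinks, and $x_v=y_v$ elsewhere. Thus, $x$ vanishes on $Z$, and $x_u\ge y_u>y_v\ge x_v$ for each oriented edge $u\to v$. In particular, $x\ne0$. Give such an edge the weight $\phi(u,v)/(x_u-x_v)>0$, and give weight one to the edges inside $Z$. Then $\calL_wx=x$. \qed

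\begin{prop}
\label{prop:chain}
If $(\calG,\calV_L)$ is an SSC pair with $|\calV_L|\le k$, then there are sets
\[
\calV_L=Z_0\subsetneq Z_1\subsetneq\cdots\subsetneq Z_m=\calV
\]
such that $|\partial Z_i|\le k$ and $|Z_{i+1}\setminus Z_i|\le k$ for all $i<m$.
\end{prop}

\emph{Proof --} Clearly $Z_0\ne\emptyset$ and $|\partial Z_0|\le k$. Suppose $Z=Z_i\ne\calV$ has been constructed. For $z\in\partial Z$, let $F_z=\calN_z\setminus Z$. Call $A\subseteq\partial Z$ \emph{splittable} if there is a signing of $\calV\setminus Z$ in which every $F_z$, $z\in A$, contains both signs. The empty set is splittable, and $\partial Z$ is not, by Lemma~\ref{lem:sign}. Let $A$ be a minimal set that is not splittable, and let $B=\bigcup_{z\in A}F_z\ne\emptyset$.

We claim that $|B|\le|A|$. Otherwise, there is a nonzero $y\in\mathbb R^B$ whose sum over each $F_z$, $z\in A$, is zero. The set $A'$ of those $z\in A$ for which $y$ vanishes on $F_z$ is a proper subset of $A$. Take a signing that splits $A'$, and replace it by the signs of $y$ on the support of $y$. The sets $F_z$ with $z\in A'$ are unaffected, and those with $z\in A\setminus A'$ contain both signs. So $A$ is splittable, a contradiction.

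Put $Z_{i+1}=Z\cup B$. Then $|B|\le k$ and $\partial Z_{i+1}\subseteq(\partial Z\setminus A)\cup B$, so $|\partial Z_{i+1}|\le k$. \qed

\begin{cor}
\label{cor:gap}
An SSC pair with at most $k$ leaders and degrees at most $\Delta$ has $\lambda_2\le8\Delta k/N$.
\end{cor}

\emph{Proof --} If $k>N/4$, use $\lambda_2\le2\Delta$. Otherwise, some $Z=Z_i$ has between $N/4$ and $N/2$ nodes. At most $\Delta k$ edges leave $Z$, so $\lambda_2\le\Delta k/(|Z|(1-|Z|/N))\le8\Delta k/N$. \qed

Hence, bounded-degree expanders need $\Omega(N)$ leaders. For zero forcing sets, spectral bounds of this kind appear in \cite{kalinowski}.

\subsection{A Sufficient Condition Based on Adding Edges}
A \emph{schedule} starts with all nodes white and makes them all black, one at a time. Each step is either a force or a \emph{placement}, in which an arbitrary white node becomes black. The schedule is \emph{$(k,\Delta)$-admissible} if the following hold.
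\begin{itemize}
\item Just before each placement, fewer than $k$ black nodes have a white neighbor.
\item The degree of each node, plus one if it is placed, plus one if it never forces, is at most $\Delta$.
\end{itemize}

\begin{lem}
\label{lem:hop}
If a network $\calG_0$ with $N$ nodes has a $(k,\Delta)$-admissible schedule, then edges can be added to it so that all degrees remain at most $\Delta$ and there is a zero forcing set of size at most $k$. In particular, $K^*_\Delta(N,k)\le K_f(\calG_0)$.
\end{lem}

\emph{Proof --} Let the first $k$ placed nodes be the leaders, or all placed nodes if there are fewer. We turn the later placements into forces, in order. A force does not change the number of black nodes that have not yet forced. So, just before a later placement of a node $v$, there are exactly $k$ such nodes. One of them, say $u$, has no white neighbor in $\calG_0$. Add the edge $(u,v)$ and let $u$ force $v$.

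The node $u$ never forces in the original schedule, and it is chosen only once. So the degrees stay at most $\Delta$. When a node forces in the new schedule, each added edge at that node leads either to the node that forced it or to the node being forced. Thus, every force is valid in the final graph. It remains valid if all leaders are black from the start. \qed

\section{Maximally Robust Networks with Many Leaders}
\label{sec:many}
In this section, we obtain the asymptotic value of $K^*_\Delta(N,k)$ when $k$ grows faster than $\ln N$.

\begin{theorem}
\label{thm:main}
Fix $\Delta\ge3$. If $N\to\infty$, $k\le N$ and $k/\ln N\to\infty$, then
\begin{equation}
\label{eq:main}
K^*_\Delta(N,k)=(1+o(1))\,gN^2\left(1+\frac{\theta\ln^2N}{\pi^2k}\right).
\end{equation}
This value is attained asymptotically by networks whose leaders form a zero forcing set. The lower bound in \eqref{eq:main} holds uniformly for all $1\le k\le N$.
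\end{theorem}

The theorem gives $K^*_\Delta(N,N)=(1+o(1))gN^2$. For $k=\lfloor t\ln^2N\rfloor$ with fixed $t>0$, the ratio $K^*_\Delta(N,k)/K^*_\Delta(N,N)$ therefore tends to $1+\theta/(\pi^2t)$. By monotonicity in $k$, we obtain the answer to the second problem.

\begin{cor}
For fixed $\Delta\ge3$ and $\epsilon>0$, as $N\to\infty$,
\[
k_\epsilon(N)=(1+o(1))\,\frac{\theta\ln^2N}{\pi^2\epsilon}.
\]
\end{cor}

We prove the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}
\label{sec:lower}
Let $(\calG,\calV_L)$ be an SSC pair with degrees at most $\Delta$ and at most $k$ leaders. The two terms of \eqref{eq:main} come from different parts of the spectrum. The degree bound controls the bulk of the eigenvalues, and the leaders control the smallest ones.

\begin{lem}
\label{lem:bulk}
For every $\eta>0$ and $1\le n\le N$,
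\[
\sum_{i>n}\frac1{\lambda_i}\ge\frac{N}{1/g+3\eta}-\frac n\eta.
\]
\end{lem}

\emph{Proof --} Fix a node $v$, and let $f$ equal $(\Delta-1)^{-j}$ on the nodes at distance $j$ from $v$. For $j\ge1$, at most $\Delta(\Delta-1)^{j-1}$ edges join distance $j-1$ to distance $j$, and there are at most that many nodes at distance $j$. Summing geometric series gives
\[
f^T\calL f\le\frac1g,\qquad\|f\|^2\le1+\frac{\Delta}{(\Delta-1)(\Delta-2)}\le3.
\]
By the Cauchy--Schwarz inequality, $1=f(v)^2\le[(\calL+\eta I)^{-1}]_{vv}\,(1/g+3\eta)$. Summing over $v$ gives $\sum_{i=1}^N(\lambda_i+\eta)^{-1}\ge N/(1/g+3\eta)$. Each of the first $n$ terms is at most $1/\eta$. \qed

Next, we bound the conductance of a separator with $k$ nodes.

\begin{lem}
\label{lem:cut}
Let $r\ge1$ and $|\partial Z|\le k$. There is a function $f:\calV\to[0,1]$ that differs from $\mathbf 1_Z$ on at most $k(\Delta^r-1)$ nodes and satisfies $f^T\calL f\le k/(\theta g_r)$.
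\end{lem}

\emph{Proof --} For $s\in\partial Z$, let $b_s=|\calN_s\setminus Z|$ and $a_s=\Delta-b_s$. Give each path that starts at $s$ and has $j$ edges, $1\le j\le r$, the value
\[
\frac{(\Delta-1)^{1-j}}{\Delta^2g_r}\times
\begin{cases}b_s&\text{if its first edge lies inside }Z,\\ a_s&\text{otherwise.}\end{cases}
\]
There are at most $a_s(\Delta-1)^{j-1}$ paths of the first kind and $b_s(\Delta-1)^{j-1}$ of the second. Let the length $\rho(e)$ of an edge be the largest value of a path whose last edge is $e$, or zero if there is none. Since $\sum_{j=1}^r(\Delta-1)^{1-j}=\Delta g_r$,
\[
\sum_e\rho(e)^2\le\sum_{s\in\partial Z}\frac{a_sb_s^2+b_sa_s^2}{\Delta^3g_r}
=\sum_{s\in\partial Z}\frac{a_sb_s}{\Delta^2g_r}\le\frac{k}{\theta g_r}.
\]

Let $W$ be the set of nodes fewer than $r$ edges away from $\partial Z$, so that $|W|\le k(\Delta^r-1)$. Let $U=\calV\setminus(Z\cup W)$. Consider a path from $Z\setminus W$ to $U$, and let $s$ be the node from which it first leaves $Z$. The path has at least $r$ edges on each side of $s$. Read from $s$, one side is of the first kind and the other is of the second kind. So its $\rho$-length is at least $b_s/\Delta+a_s/\Delta=1$.

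Let $f(v)$ be the minimum of $1$ and the $\rho$-distance from $v$ to $U$, with $f=1$ if $U$ is empty. Then $f=\mathbf 1_Z$ outside $W$, and $f$ changes by at most $\rho(e)$ along each edge $e$. \qed

We now use many separators at once.

\begin{lem}
\label{lem:low}
Let $r\ge1$, $\ell=k\Delta^r$ and $n=\lfloor N/\ell\rfloor$. If $\ln n\ge\pi$, then
\[
\sum_{i=2}^n\frac1{\lambda_i}\ge\frac{\theta g_r\,n\ell}{k}\left(\frac{\ln n}{\pi}-1\right)^2.
\]
\end{lem}

\emph{Proof --} Order the nodes so that every set $Z_i$ of Proposition~\ref{prop:chain} is an initial segment. Let $T$ be the $N\times(n-1)$ matrix whose $j$th column is the indicator of the first $j\ell$ nodes. Let $\Pi=I-\mathbf 1\mathbf 1^T/N$, and let $\|\cdot\|_*$ denote the sum of singular values. Since $N\ge n\ell$,
\[
T^T\Pi T=\left[\ell\min(i,j)-\frac{\ell^2ij}{N}\right]_{i,j}\succeq\ell\left[\min(i,j)-\frac{ij}{n}\right]_{i,j}.
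\]
The last matrix in brackets is the inverse of the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. The eigenvalues of this tridiagonal matrix are $4\sin^2(\pi j/(2n))$, $1\le j<n$. Hence,
\[
\|\Pi T\|_*\ge\sum_{j=1}^{n-1}\frac{\sqrt\ell}{2\sin(\pi j/(2n))}\ge\frac{n\sqrt\ell\,\ln n}{\pi}.
\]

For $1\le j<n$, take the largest $Z_i$ with at most $j\ell$ nodes. It has more than $j\ell-k$ nodes. Apply Lemma~\ref{lem:cut} to it, and let the resulting function be the $j$th column of a matrix $F$. Each column of $F-T$ has at most $\ell$ nonzero entries, all in $[-1,1]$. Therefore,
\begin{equation}
\label{eq:F}
\|\Pi F\|_*\ge n\sqrt\ell\left(\frac{\ln n}{\pi}-1\right),\qquad
\tr(F^T\calL F)\le\frac{nk}{\theta g_r}.
\end{equation}
Let $Q$ be the orthogonal projection onto the column space of $\calL^{1/2}F$. Then $\Pi F=((\calL^+)^{1/2}Q)(\calL^{1/2}F)$. The norm $\|\cdot\|_*$ of a product is at most the product of the Frobenius norms, so
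\[
\|\Pi F\|_*^2\le\tr(Q\calL^+)\,\tr(F^T\calL F).
\]
Since $Q$ has rank at most $n-1$, $\tr(Q\calL^+)$ is at most the sum of the $n-1$ largest eigenvalues of $\calL^+$. The result follows from \eqref{eq:F}. \qed

To finish, take $r=\lceil\ln\ln N\rceil$ and $\eta=\Delta^{-r/2}$. Suppose first that $k\le\ln^3N$. Then $\ell$ is bounded by a fixed power of $\ln N$. So, uniformly in $k$, we have $n\ell\sim N$, $\ln n\sim\ln N$ and $n/\eta\le N\eta=o(N)$. Adding the bounds of Lemmas~\ref{lem:bulk} and~\ref{lem:low} gives
\[
\tr\calL^+\ge(1-o(1))\,gN\left(1+\frac{\theta\ln^2N}{\pi^2k}\right).
\]
If $k>\ln^3N$, then $\ln^2N/k=o(1)$, and the same bound follows from Lemma~\ref{lem:bulk} with $n=1$. This proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound}
\label{sec:upper}
The construction has three steps.
\begin{itemize}
\item First, we design a \emph{backbone}, a multigraph with cutwidth nearly $k$ and a small Kirchhoff index.
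\item Second, we design a \emph{block}, a small graph that expands well and is locally a $\Delta$-regular tree around most nodes.
\item Third, we replace the sites of the backbone by blocks and its edges by trees, and apply Lemma~\ref{lem:hop}.
\end{itemize}

\subsubsection{The Backbone}
\begin{lem}
\label{lem:backbone}
If $n\to\infty$ and $c/\ln n\to\infty$, there is a connected multigraph $\calH$ on the sites $0,\dots,n-1$ with cutwidth at most $c$, maximum degree $o(c)$, and
\[
\tr\calL_\calH^+\le(1+o(1))\frac{n\ln^2n}{\pi^2c}.
\]
\end{lem}

\emph{Proof --} We start with a weighted graph, concentrate its weights on few pairs, and then round them up.

\emph{Inverse-square weights.} Let $\tau:\mathbb Z\to\{0,\dots,n-1\}$ be the $2n$-periodic map with $\tau(z)=\tau(-1-z)=z$ for $0\le z<n$. For distinct sites, put
\[
w(u,v)=\sum_{z:\,\tau(z)=v}\frac1{(z-u)^2}.
\]
These weights are symmetric. Their Laplacian $\Lambda$ acts by $(\Lambda f)(u)=\sum_{z\ne u}(f(u)-f(\tau(z)))/(z-u)^2$. For $\xi=\pi j/n$ with $0\le j<n$, the function $\cos(\xi(z+\frac12))$ is invariant under $\tau$. It is therefore an eigenvector of $\Lambda$, with eigenvalue $2\sum_{d\ge1}(1-\cos d\xi)/d^2=\xi(2\pi-\xi)/2$. Thus,
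\begin{equation}
\label{eq:Lambda}
\tr\Lambda^+=\frac n{\pi^2}\sum_{j=1}^{n-1}\left(\frac1j+\frac1{2n-j}\right)\le\frac{n(\ln n+2)}{\pi^2}.
\end{equation}
Let $1\le t<n$. If $\tau(z)\ge t$, then $z\ge t$ or $z\le-t-1$. So the weight crossing cut $t$ is at most
\begin{equation}
\label{eq:wcut}
\sum_{d\ge1}\frac{\min(d,t)}{d^2}+t\sum_{d>t}\frac1{d^2}\le\ln n+3.
\end{equation}
Also, $\tau$ does not increase distances, so $\sum_{v:|v-u|\ge d}w(u,v)\le4/d$ for all sites $u$ and integers $d\ge1$.

\emph{Concentrating the weights.} Let $q=\lfloor(c/\ln n)^{1/5}\rfloor$ and $h=\lceil\log_2n\rceil$. The \emph{level} of a pair $\{u,v\}$ is
\[
j=\max\{0,\lfloor\log_2(|u-v|/q^2)\rfloor\}<h.
\]
The level $j$ pairs containing a given site have total weight at most $4$ if $j=0$, and at most
\begin{equation}
\label{eq:tail}
4\cdot2^{-j}q^{-2}\qquad\text{if }j\ge1.
\end{equation}
Let $p_j(u)=2^j\lfloor u/2^j\rfloor$. Move the weight of each level $j$ pair $\{u,v\}$ to $\{p_j(u),p_j(v)\}$. These two sites are distinct, since $|u-v|\ge2^j$. Call the resulting weights $\tilde w$ and their Laplacian $\tilde\Lambda$. They have the following properties.
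\begin{itemize}
\item The weight at a site is at most $4+4h/q^2$. This follows from \eqref{eq:tail}, since a site has at most $2^j$ preimages under $p_j$.
\item The weight crossing a cut $t$ is at most $\ln n+3+4h/q^2$. Indeed, if a level $j$ pair $u<v$ crosses only after it is moved, then $j\ge1$ and $t\le u<t+2^j$. Now use \eqref{eq:wcut} and \eqref{eq:tail}.
\item For each $t$, at most $9q^4h$ pairs with $x\le t\le y$ have $\tilde w(x,y)>0$. Indeed, a moved pair of level $j$ consists of two multiples of $2^j$ at distance at most $2^{j+1}q^2$. This leaves at most $(2q^2+1)^2$ choices per level.
\end{itemize}

To make up for moving the weights, we use a tree $\calT$. For $0\le i<h$, its level $i$ edges join each site $x$ that is an odd multiple of $2^i$ to $x-2^i$. The edges of one level span disjoint intervals, so the cutwidth and degrees of $\calT$ are at most $h$. For a function $f$ on the sites, let $E_i$ be the sum of its squared differences over the level $i$ edges of $\calT$, and let $f_j=f-f\circ p_j$. Then $f_0=0$ and $\|f\circ p_i-f\circ p_{i+1}\|^2\le2^iE_i$. Hence,
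\[
2^{-j/2}\|f_j\|\le\sum_{i<j}2^{-(j-i)/2}\sqrt{E_i}.
\]
Since $(\sum_{m\ge1}2^{-m/2})^2<6$, Young's convolution inequality gives $\sum_j2^{-j}\|f_j\|^2\le6f^T\calL_\calT f$. Writing $j$ for the level of $\{u,v\}$, we obtain from \eqref{eq:tail}
\[
\sum_{\{u,v\}}w(u,v)(f_j(u)-f_j(v))^2\le\frac8{q^2}\sum_{j\ge1}2^{-j}\|f_j\|^2\le\frac{48}{q^2}f^T\calL_\calT f.
\]
Now $f(u)-f(v)=[f(p_j(u))-f(p_j(v))]+[f_j(u)-f_j(v)]$, and $(s+t)^2\le(1+1/q)(s^2+qt^2)$ for real $s,t$. Consequently,
\begin{equation}
\label{eq:dominate}
\Lambda\preceq\left(1+\frac1q\right)\left(\tilde\Lambda+\frac{48}{q}\calL_\calT\right).
\end{equation}

\emph{Rounding.} For $0<\alpha\le c/\ln n$, let $\calH$ consist of $\lceil\alpha\tilde w(x,y)\rceil$ edges between each pair $x,y$, together with $\lceil48\alpha/q\rceil$ copies of $\calT$. By the properties above, its degrees are at most $c'$ and its cutwidth is at most $\alpha\ln n+c'$, where
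\[
c'=\frac{c}{\ln n}\left(4+\frac{52h}{q}\right)+10q^4h=o(c).
\]
Choose $\alpha=(c-c')/\ln n$. By \eqref{eq:dominate}, $\calL_\calH\succeq\alpha\Lambda/(1+1/q)$. Both Laplacians have the constants as their kernel, so the result follows from \eqref{eq:Lambda}. \qed

\subsubsection{The Block}
Fix an integer $r\ge3$, and put $P=r^3$ and $d=P(\Delta-2)$. In the rest of this section, the constants in $O(\cdot)$ depend only on $\Delta$, and $o(1)$ refers to $N\to\infty$ with $r$ fixed.

We use two known facts about a uniformly random $d$-regular graph on an even number of nodes tending to infinity. It has no cycle of length at most $2r$ with probability bounded away from zero \cite{wormald}. With probability tending to one, all its adjacency eigenvalues except the largest have absolute value at most $2\sqrt{d-1}+1$ \cite{friedman,bordenave}, which is at most $d-1$. Take the bipartite double cover of a graph with both properties. For every sufficiently large $M$ divisible by four, this gives a $d$-regular bipartite graph $X$ with $M$ nodes, girth greater than $2r$, and $\lambda_2(\calL_X)\ge1$. By K\"onig's theorem, $X$ is a union of $d$ disjoint perfect matchings. Group them into $(\Delta-2)$-regular spanning subgraphs $X_1,\dots,X_P$.

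The block $B$ has nodes $(\omega,t)$, where $\omega$ is a node of $X$ and $1\le t\le P+1$. The nodes with a fixed $t$ form \emph{layer $t$}. The edges are as follows.
\begin{itemize}
\item For each $\omega$, the nodes $(\omega,1),\dots,(\omega,P+1)$ form a path, called a \emph{track}.
\item For $t\le P$, layer $t$ carries a copy of $X_t$.
\end{itemize}
The nodes of layer $1$ have degree $\Delta-1$, and those of layers $2,\dots,P$ have degree $\Delta$. The nodes of layer $P+1$ have degree one and are called \emph{ports}.

\begin{lem}
\label{lem:block}
In the block $B$, the following hold.
\begin{enumerate}
\item[(a)] $\calR(\mu)\le O(P^3)\|\mu\|^2$ for every $\mu$ with zero sum.
\item[(b)] $\calR(\delta_v-\nu_B)=O(r)$ for every $v\in B$, and the average of $\calR(\delta_v-\nu_B)$ over $v\in B$ is at most $g+O(1/r)$.
\end{enumerate}
\end{lem}

\emph{Proof --} (a) Let $f$ have zero sum, and let $\bar f(\omega)$ be its mean on track $\omega$. Put $E=f^T\calL_Bf$ and $D=\sum_{\omega,t}(f(\omega,t)-\bar f(\omega))^2$. A path with $P+1$ nodes has $\lambda_2\ge P^{-2}$, so $D\le P^2E$. Each edge of $X$ appears in one layer, and comparing $\bar f$ with $f$ in that layer gives $\bar f^T\calL_X\bar f\le3E+3\Delta D$. Since $\lambda_2(\calL_X)\ge1$,
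\[
\|f\|^2=D+(P+1)\|\bar f\|^2\le D+(P+1)(3E+3\Delta D)=O(P^3)E.
\]
So $1/\lambda_2(\calL_B)=O(P^3)$, which proves (a).

(b) Contracting the tracks turns a cycle of $B$ into a nonempty closed trail of $X$. So $B$ has girth greater than $2r$. Suppose $v$ is not in the first $r$ or the last $r$ layers. Then all nodes within distance $r-1$ of $v$ have degree $\Delta$, and the paths with at most $r$ edges from $v$ form a tree. Send a unit flow from $v$ down this tree, splitting it equally. This flow has energy $g_r\le g$ and ends in the uniform distribution $\mu$ on at least $2^r$ nodes. By (a), $\calR(\mu-\nu_B)=O(P^32^{-r})=O(r^{-2})$. The triangle inequality for $\sqrt\calR$ gives $\calR(\delta_v-\nu_B)\le g+O(1/r)$.

Every other node is within distance $r$ of such a node, so it has $\calR(\delta_v-\nu_B)=O(r)$. These nodes form a fraction $2r/(P+1)=O(r^{-2})$ of the block. \qed

\subsubsection{Graph Construction}
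Replacing $k$ by $\min\{k,\lfloor\ln^3N\rfloor\}$ changes the right side of \eqref{eq:main} by a factor $1+o(1)$. So we may assume that $k\le\ln^3N$. Put
\[
M=4\left\lfloor\frac k{4r}\right\rfloor,\qquad c=k-M,\qquad n=\left\lfloor\frac N{(P+2)M}\right\rfloor.
\]
Then $M\to\infty$, $\ln n\sim\ln N$ and $c/\ln n\to\infty$. Let $\calH$ be the backbone of Lemma~\ref{lem:backbone}. For large $N$, its degrees are at most $M/\Delta^{r+1}$. We build a graph $\calG_0$ as follows.
\begin{itemize}
\item Replace each site $x$ by a copy $B_x$ of the block.
\item Replace each edge of $\calH$, with ends $x<y$, by a \emph{connector}. This is a rooted tree in which all leaves have depth $r$ and all other nodes have degree $\Delta$. Its root is called the \emph{relay}. Join every leaf in $\lfloor\Delta/2\rfloor$ of the relay's branches to a port of $B_x$, and every leaf in the other $\lceil\Delta/2\rceil$ branches to a port of $B_y$. Use each port at most once.
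\item Extend tracks at their layer $1$ ends, by at most two nodes each, until there are exactly $N$ nodes.
\end{itemize}
A connector has at most $\Delta^{r+1}$ nodes. So the connectors at a site have at most $M$ nodes in total, and there are enough ports. After the first two steps, the number of nodes is between $n(P+1)M$ and $n(P+2)M\le N$. Fewer than $(n+P+2)M\le2nM$ nodes are missing, so the last step is possible. The graph $\calG_0$ is simple and connected.

\subsubsection{Controllability}
\begin{prop}
\label{prop:schedule}
The graph $\calG_0$ has a $(k,\Delta)$-admissible schedule.
\end{prop}

\emph{Proof --} We first define two recursive operations on a connector. To \emph{sweep} a leaf-to-leaf path $v_1,\dots,v_m$, let the port of $v_1$ force $v_1$. Then, for $i=1,\dots,m$, clear the subtrees rooted at the children of $v_i$ that are off the path, and afterwards let $v_i$ force $v_{i+1}$ if $i<m$. To \emph{clear} a subtree, sweep a leaf-to-leaf path through its root. Such a path exists because every non-leaf has at least two children; if the subtree is a single leaf, then $m=1$.

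Suppose the block attached to a branch is black whenever we work in that branch. A port that forces has its leaf as its only white neighbor. When $v_i$ forces, its other neighbors are its predecessor or port, the roots of cleared subtrees, and possibly the parent of the subtree being cleared. All of them are black. So these operations are valid, they use no placements, and every non-leaf forces.

In each connector between $x<y$, we sweep a path from a leaf attached to $B_x$ to a leaf attached to $B_y$. The \emph{first half} of this sweep ends when the relay and all branches attached to $B_x$ are black. The \emph{second half} colors the branches attached to $B_y$.

Now process the sites $x=0,\dots,n-1$ in order. Place the first nodes of the $M$ extended tracks of $B_x$. Force along the extensions until layer $1$ is black, and then let each layer force the next. Then perform the second halves of the connectors between $x$ and smaller sites, and the first halves of those between $x$ and larger sites.

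Just before a placement at site $x$, a black node with a white neighbor is either one of the fewer than $M$ nodes already placed at this site, or the relay of an edge crossing cut $x$. There are fewer than $M+c=k$ such nodes. All degrees are at most $\Delta$. Placed nodes have degree at most $\Delta-1$, and they all force. The nodes that never force are ports or leaves, which have degree at most two and are not placed. So the schedule is admissible. \qed

\subsubsection{Robustness}
\begin{prop}
\label{prop:robust}
The graph $\calG_0$ satisfies
\[
K_f(\calG_0)\le\left(1+O(1/r)+o(1)\right)gN^2\left(1+\frac{\theta\ln^2N}{\pi^2k}\right).
\]
\end{prop}

\emph{Proof --} Here $\calR$ refers to $\calG_0$. The upper bounds of Lemma~\ref{lem:block} remain valid, since a flow in a block is a flow in $\calG_0$. Let $\nu_x=\nu_{B_x}$ and $\nu=\frac1n\sum_x\nu_x$. For an edge $e$ of $\calH$ at a site $y$, let $\mu_{y,e}$ be the uniform distribution on the ports of $B_y$ used by the connector of $e$. There are at least $2^{r-1}$ such ports.

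A unit flow can be sent from one of the two port distributions of a connector to the other by splitting it equally on each side of the relay. Including the edges to the ports, its energy is at most
\begin{equation}
\label{eq:connector}
\Delta g_r\left(\frac1{\lfloor\Delta/2\rfloor}+\frac1{\lceil\Delta/2\rceil}\right)+2^{2-r}\le g\theta+2^{2-r}.
\end{equation}

Fix a site $x$. Let $\phi$ be the least energy unit flow in $\calH$ from $x$ to the uniform distribution on the sites. Its energy is $[\calL_\calH^+]_{xx}$. Let $\phi_{y,e}$ be the signed amount leaving $y$ along $e$, and send the same amounts through the connectors. To obtain the net outflow $\nu_x-\nu$, it remains to add, inside each block $B_y$, a flow with net outflow
\[
\sum_{e\ni y}\phi_{y,e}(\nu_y-\mu_{y,e}).
\]
Up to sign, this vector is the orthogonal projection of $\sum_{e\ni y}\phi_{y,e}\mu_{y,e}$ onto the vectors with zero sum on $B_y$. The port sets are disjoint, so its squared norm is at most $2^{1-r}\sum_{e\ni y}\phi_{y,e}^2$. The flows in the blocks and in the connectors use disjoint edges. By Lemma~\ref{lem:block}(a) and \eqref{eq:connector},
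\[
\calR(\nu_x-\nu)\le\left(g\theta+O(P^32^{-r})\right)[\calL_\calH^+]_{xx}.
\]
Summing over $x$, and using Lemma~\ref{lem:backbone} and $c\ge(1-1/r)k$, we get
\begin{equation}
\label{eq:S}
S:=\sum_x\calR(\nu_x-\nu)\le\left(1+O(1/r)+o(1)\right)\frac{g\theta\,n\ln^2N}{\pi^2k}.
\end{equation}

We now bound $\sum_v\calR(\delta_v-\nu)$. By \eqref{eq:pyth} and Lemma~\ref{lem:block}(b), the nodes in blocks contribute at most
\[
(P+1)M\left[n\,(g+O(1/r))+S\right].
\]
Assign each connector to its smaller site, and each extension node to the site of its track. At most $3M$ nodes are assigned to a site $x$, and each is within distance $2r+1$ of $B_x$. Such a node $v$ has
\[
\calR(\delta_v-\nu)\le2\calR(\delta_v-\nu_x)+2\calR(\nu_x-\nu)\le O(r)+2\calR(\nu_x-\nu).
\]
So the nodes outside blocks contribute at most $O(rnM)+6MS$. Since $nM\le N/(P+2)$ and $P=r^3$, the total is at most $(1+O(1/r))N(g+S/n)$. The result follows from \eqref{eq:trace} and \eqref{eq:S}. \qed

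By Lemma~\ref{lem:hop} and Proposition~\ref{prop:schedule}, adding edges to $\calG_0$ gives a network with degrees at most $\Delta$ and a zero forcing set of size at most $k$. It satisfies the bound of Proposition~\ref{prop:robust}. Since $r$ is arbitrary, this completes the proof of Theorem~\ref{thm:main}. \qed

\noindent\textbf{Remark 1 --} Although zero forcing is not necessary for SSC, Theorem~\ref{thm:main} shows that designing with zero forcing sets loses only a factor $1+o(1)$ in robustness when $k/\ln N\to\infty$.

\noindent\textbf{Remark 2 --} The Kirchhoff index and the algebraic connectivity $\lambda_2$ are often used side by side as robustness measures, as in \cite{patel}. Under a fixed degree bound they lead to very different trade-offs. The Kirchhoff index can be nearly optimal with $O(\ln^2N)$ leaders, whereas keeping $\lambda_2$ bounded away from zero takes $\Omega(N)$ leaders by Corollary~\ref{cor:gap}.

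\section{Maximally Robust Networks with Few Leaders}
\label{sec:few}
The backbone spreads its cutwidth over about $\log_2N$ length scales. This is no longer possible when there are fewer leaders than scales, and the trade-off takes a different form.

\begin{theorem}
\label{thm:few}
Fix $\Delta\ge3$ and $C>0$. There is a constant $c_0>0$ such that, for all large $N$ and all $1\le k\le C\ln N$,
\[
c_0\,kN^{2+1/k}\le K^*_\Delta(N,k)\le3kN^{2+1/k}.
\]
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:few} give, with constants depending only on $\Delta$,
\[
\frac{K^*_\Delta(N,k)}{N^2}=
\begin{cases}
\Theta(kN^{1/k})&\text{if }1\le k\le\ln N,\\
\Theta(\ln^2N/k)&\text{if }\ln N\le k\le\ln^2N,\\
\Theta(1)&\text{if }\ln^2N\le k\le N.
\end{cases}
\]

\subsection{Proof of Theorem~\ref{thm:few}: Lower Bound}
We first show that, when the cutwidth is small, few sites are close to a given site in effective resistance.

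\begin{lem}
\label{lem:growth}
Let $\calH$ be a connected multigraph with cutwidth at most $k$. For every site $o$ and every $0<\beta\le1$,
\[
\sum_xe^{-\beta R_\calH(o,x)}\le2\,(576/\beta)^k.
\]
\end{lem}

\emph{Proof --} Let $J=\{a,\dots,b\}$ be an interval that does not contain all sites, and let $\calE_J$ be the set of edges with an end in $J$. The \emph{width} of $J$ is the largest number of edges of $\calE_J$ that cross one of the cuts $a,\dots,b+1$. The empty interval has width zero, and by connectedness it is the only one that does. For $x\in J$, let $R_J(x)$ be the least energy of a unit flow on $\calE_J$ from $x$ to the complement of $J$. Restricting a flow shows that $R_{J'}(x)\le R_J(x)$ when $x\in J'\subseteq J$. Define
\[
\Phi(J)=\sum_{x\in J}e^{-\beta R_J(x)},\qquad
\psi_p=1+\max\{\Phi(J):J\text{ has width at most }p\}.
\]
Then $\psi_0=1$. We derive a recurrence for $\psi_p$ by taking a nonempty $J$ of width at most $p$.

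\emph{Step 1: cutting $J$ into pieces.} For $a-1\le s<t\le b+1$, let $\varrho(s,t)$ be the least energy of a flow on $\calE_J$ whose net value from left to right across each of the cuts $s+1,\dots,t$ is one. Let it be infinite if there is no such flow. Put $x_0=a-1$. Given $x_i\le b$, let $x_{i+1}$ be the least $t$ with $x_i<t\le b$ and $\varrho(x_i,t)>1$, or $b+1$ if there is none. The process ends with $x_{q+1}=b+1$. For $0\le i\le q$, let $J_i$ consist of the sites strictly between $x_i$ and $x_{i+1}$.

For $i<q$, we have $\varrho(x_i,x_{i+1})>1$. So no edge of $\calE_J$ has one end at most $x_i$ and the other at least $x_{i+1}$. This has two consequences. For $i<q$, every edge of $\calE_J$ crossing one of the cuts $x_i+1,\dots,x_{i+1}$ belongs to $\calE_{J_i}$. Also, $\calE_{J_i}$ and $\calE_{J_j}$ are disjoint whenever $|i-j|\ge2$.

Let $x\in J$ belong to $J_i\cup\{x_i\}$, and consider the flow that defines $R_J(x)$. Its net value is constant over the cuts $a,\dots,x$, and also over the cuts $x+1,\dots,b+1$. The two constants differ by one, so one of them has absolute value at least $1/2$. If it is the first, the flow has energy at least $1/4$ on $\calE_{J_j}$ for each $j=i-2,i-4,\ldots$ with $j\ge0$. If it is the second, the same holds for each $j=i+2,i+4,\ldots$ with $j<q$. On $\calE_{J_i}$, the energy is at least $R_{J_i}(x)$, which we read as zero if $x=x_i$. Hence,
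\[
R_J(x)\ge R_{J_i}(x)+\frac{\min(i,q-i)-2}{8}.
\]
Since $\sum_{i=0}^qe^{-\beta(\min(i,q-i)-2)/8}\le2e^{1/4}(1+8/\beta)\le24/\beta$, we obtain
\begin{equation}
\label{eq:pieces}
\Phi(J)\le\frac{24}{\beta}\left(1+\max_i\Phi(J_i)\right).
\end{equation}

\emph{Step 2: reducing the width inside a piece.} Let $J_i$ be nonempty. By construction, $\varrho(x_i,x_{i+1}-1)\le1$. So there is a flow on $\calE_J$ with energy at most one and net value one across cut $x$, for every $x\in J_i$. Call an edge \emph{$m$-heavy} if this flow has absolute value at least $2^{-m}$ on it. There are at most $4^m$ such edges. Deleting their at most $2\cdot4^m$ ends splits $J_i$ into at most $3\cdot4^m$ intervals, which we call \emph{$m$-intervals}.

For each $x\in J_i$, there is an $m$ with $1\le m\le p$ such that at least $m$ edges crossing cut $x$ are $m$-heavy. Otherwise, the $m$th largest absolute value on this cut would be less than $2^{-m}$ for every $m$, and the net value would be less than one. Either $x$ is an end of an $m$-heavy edge, or it lies in an $m$-interval $J'$. In the second case, those $m$ edges pass over all of $J'$ and do not belong to $\calE_{J'}$. So $J'$ has width at most $p-m$. Therefore,
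\[
\Phi(J_i)\le\sum_{m=1}^p\left[2\cdot4^m+3\cdot4^m(\psi_{p-m}-1)\right]\le3\sum_{m=1}^p4^m\psi_{p-m}-4.
\]
This also holds if $J_i$ is empty. Together with \eqref{eq:pieces}, it gives
\[
\psi_p\le\frac{72}{\beta}\sum_{m=1}^p4^m\psi_{p-m}.
\]

Let $Q=576/\beta$. Since $\sum_{m\ge1}(4/Q)^m\le8/Q$, induction gives $\psi_p\le Q^p$. Finally, the sites on either side of $o$ form an interval $J$ of width at most $k$, and $R_\calH(o,x)\ge R_J(x)$ for $x\in J$. So the sum in the lemma is at most $1+2(\psi_k-1)\le2Q^k$. \qed

Now let $(\calG,\calV_L)$ be an SSC pair with degrees at most $\Delta$ and at most $k$ leaders. Take the sets of Proposition~\ref{prop:chain}, and let $t(v)$ be the least $i$ with $v\in Z_i$. Each value of $t$ is taken by at most $k$ nodes. We define a multigraph $\calH$ on these values. For each node $u$, list $t(u)$ and the distinct larger values of $t$ on $\calN_u$ in increasing order, and add the path through these sites. This path crosses cut $i$ at most once, and only if $u\in\partial Z_{i-1}$. So $\calH$ has cutwidth at most $k$, and it is connected because $\calG$ is.

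The path of $u$ has at most $\Delta$ edges and stands for at most $\Delta$ edges of $\calG$. By the Cauchy--Schwarz inequality, $(f\circ t)^T\calL(f\circ t)\le\Delta^2f^T\calL_\calH f$ for every function $f$ on the sites. Hence, \eqref{eq:dirichlet} gives
\[
R(u,v)\ge R_\calH(t(u),t(v))/\Delta^2.
\]
Let $\beta=1152\,e\,N^{-1/k}$. If $\beta\le1$, then Lemma~\ref{lem:growth} and $2k\le2^k$ give, for every node $u$,
\[
\frac1N\sum_{v\in\calV}e^{-\beta\Delta^2R(u,v)}\le\frac{(1152/\beta)^k}{N}=e^{-k}.
\]
By Jensen's inequality, the average of $R(u,v)$ over $v$ is at least $k/(\beta\Delta^2)$. So $K_f\ge kN^2/(2\beta\Delta^2)$, which is the required bound.

If $\beta>1$, then $N^{1/k}<1152\,e$. The lower bound of Theorem~\ref{thm:main} gives $K_f=\Omega(N^2\ln^2N/k)$, and $\ln^2N/k\ge k/C^2$. The required bound follows in this case too. \qed

\subsection{Proof of Theorem~\ref{thm:few}: Upper Bound}
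Let $b=\lceil N^{1/k}\rceil$. Let $\calT_1$ be a path $v_0,\dots,v_b$ with root $v_0$. To obtain $\calT_{i+1}$, take such a rooted path and join each of $v_1,\dots,v_b$ to the root of its own copy of $\calT_i$. The tree $\calT_k$ has at least $b^k\ge N$ nodes and depth at most $k(b+1)\le3kN^{1/k}$.

We color $\calT_k$ recursively. Place $v_0$ and let it force $v_1$. For $j=1,\dots,b$, color the copy attached to $v_j$, if there is one, and then let $v_j$ force $v_{j+1}$ if $j<b$. Just before a placement, only one black node on each of the at most $k-1$ enclosing paths has a white neighbor. The placed nodes are the roots $v_0$, and the nodes that never force are the ends $v_b$. These are distinct nodes of degree at most two. So the schedule is $(k,3)$-admissible.

Keep only the first $N$ nodes colored. They induce a tree $\calG_0$. The shortened schedule is still admissible, because a node that loses its force also loses an edge. By Lemma~\ref{lem:hop},
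\[
K^*_\Delta(N,k)\le K_f(\calG_0)\le\binom N2\cdot6kN^{1/k}\le3kN^{2+1/k}.
\]
This completes the proof of Theorem~\ref{thm:few}. \qed

\section{Conclusions}
\label{sec:con}
In large networks with a fixed degree bound $\Delta\ge3$, strong structural controllability conflicts with robustness to noise only when the number of leaders is at most of order $\ln^2N$. With $k=O(\ln N)$ leaders, the least Kirchhoff index has order $kN^{2+1/k}$. When $k/\ln N\to\infty$, controllability multiplies the optimal Kirchhoff index asymptotically by $1+\theta\ln^2N/(\pi^2k)$. These results are asymptotic, and the error terms in our construction decay slowly, so good designs for moderate $N$ still require separate work. It also remains open to find the leading constant when $k=O(\ln N)$, and to determine how far \eqref{eq:main} extends when $\Delta$ grows with $N$.

\begin{thebibliography}{99}
\bibitem{abbas} W. Abbas, M. Shabbir, A. Y. Yaz{\i}c{\i}o\u{g}lu, and A. Akber, ``Tradeoff between controllability and robustness in diffusively coupled networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, pp. 1891--1902, 2020; arXiv:1903.05524.
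\bibitem{noise} Y. Yaz{\i}c{\i}o\u{g}lu, W. Abbas, and M. Shabbir, ``Structural robustness to noise in consensus networks: Impact of degrees and distances, fundamental limits, and extremal graphs,'' arXiv:1908.11308.
\bibitem{young} G. F. Young, L. Scardovi, and N. E. Leonard, ``Robustness of noisy consensus dynamics with directed communication,'' in \emph{Proc. American Control Conference}, 2010.
\bibitem{ellens} W. Ellens, F. M. Spieksma, P. Van Mieghem, A. Jamakovic, and R. E. Kooij, ``Effective graph resistance,'' \emph{Linear Algebra Appl.}, vol. 435, pp. 2491--2506, 2011.
\bibitem{aim} AIM Minimum Rank--Special Graphs Work Group, ``Zero forcing sets and the minimum rank of graphs,'' \emph{Linear Algebra Appl.}, vol. 428, pp. 1628--1648, 2008.
\bibitem{monshizadeh} N. Monshizadeh, S. Zhang, and M. K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 59, pp. 2562--2567, 2014.
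\bibitem{distances} A. Y. Yaz{\i}c{\i}o\u{g}lu, W. Abbas, and M. Egerstedt, ``Graph distances and controllability of networks,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 4125--4130, 2016.
\bibitem{comparison} Y. Yaz{\i}c{\i}o\u{g}lu, M. Shabbir, W. Abbas, and X. Koutsoukos, ``Strong structural controllability of diffusively coupled networks: Comparison of bounds based on distances and zero forcing,'' arXiv:2008.07495.
\bibitem{tsatsomeros} M. J. Tsatsomeros, ``Sign controllability: Sign patterns that require complete controllability,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 19, 1998.
\bibitem{park} N.-J. Park \emph{et al.}, ``Strong sign controllability of diffusively-coupled networks,'' arXiv:2205.05275.
\bibitem{pasqualetti} F. Pasqualetti, S. Zhao, C. Favaretto, and S. Zampieri, ``Fragility limits performance in complex networks,'' \emph{Sci. Rep.}, vol. 10, 2020.
\bibitem{augmentation} W. Abbas, M. Shabbir, H. Jaleel, and X. Koutsoukos, ``Improving network robustness through edge augmentation while preserving strong structural controllability,'' arXiv:2003.05490.
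\bibitem{patel} P. I. Patel, J. Suresh, and W. Abbas, ``Distributed design of controllable and robust networks using zero forcing and graph grammars,'' arXiv:2303.05596.
\bibitem{johnson} J. R. Johnson and M. Walters, ``Optimal resistor networks,'' arXiv:2206.08095.
\bibitem{lyons} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{seymour} P. D. Seymour, ``On the two-colouring of hypergraphs,'' \emph{Quart. J. Math.}, vol. 25, 1974.
\bibitem{barioli} F. Barioli \emph{et al.}, ``Parameters related to tree-width, zero forcing, and maximum nullity of a graph,'' \emph{J. Graph Theory}, vol. 72, pp. 146--177, 2013.
\bibitem{duffin} R. J. Duffin, ``The extremal length of a network,'' \emph{J. Math. Anal. Appl.}, vol. 5, pp. 200--215, 1962.
\bibitem{li} C. Li and G. Miklau, ``Optimal error of query sets under the differentially-private matrix mechanism,'' in \emph{Proc. ICDT}, 2013.
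\bibitem{henzinger} M. Henzinger, J. Upadhyay, and S. Upadhyay, ``Almost tight error bounds on differentially private continual counting,'' in \emph{Proc. SODA}, 2023; arXiv:2211.05006.
\bibitem{berger} N. Berger, ``Transience, recurrence and critical behavior for long-range percolation,'' \emph{Commun. Math. Phys.}, vol. 226, pp. 531--558, 2002.
\bibitem{leiserson} C. E. Leiserson, ``Fat-trees: Universal networks for hardware-efficient supercomputing,'' \emph{IEEE Trans. Comput.}, vol. C-34, pp. 892--901, 1985.
\bibitem{pugh} W. Pugh, ``Skip lists: A probabilistic alternative to balanced trees,'' \emph{Commun. ACM}, vol. 33, pp. 668--676, 1990.
\bibitem{kalinowski} T. Kalinowski, N. Kam\v{c}ev, and B. Sudakov, ``The zero forcing number of graphs,'' \emph{SIAM J. Discrete Math.}, vol. 33, pp. 95--115, 2019.
\bibitem{wormald} N. C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics, 1999}. Cambridge University Press, 1999, pp. 239--298.
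\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, no. 910, 2008.
\bibitem{bordenave} C. Bordenave, ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 53, pp. 1393--1439, 2020.
\end{thebibliography}
\end{document}
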